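# Random Attention and Pooled Reference Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, I ask whether choice data pooled over unobserved references can be taken apart again. Each of $n$ alternatives is the reference of one type of decision-maker. Types share a preference, always notice their own reference, and notice other alternatives independently with reference-dependent probabilities. Only aggregate choice, including abstention, is observed. The preference is always identified. The type shares and attention parameters are identified for almost every population if and only if $n\geq5$. For $n\ge 5$, I characterize every failure of identification for *separated* populations, in which no two types pay equal attention to the same alternative. Apart from an explicit single-index family, the failures are exactly those given by elliptic functions and their limits. I also describe the identified set when references have no effect on the attention paid to other alternatives.

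## 1 Introduction

A decision-maker (DM) who cannot examine every option still tends to examine a familiar one. Kovach and Suleymanov (2023) model such an option as a reference, which is always considered and which influences what else is considered. Their analyst sees a separate stochastic choice function for each reference. Bansal (2024) points out that references are often hidden and works with a single stochastic choice function. In his random attention model with unobserved references and independent random attention (RAM-UR-IRA), that function reveals the references, the preference and the attention parameters.

In the RAM-UR-IRA, the same references lie behind every observation. But an analyst who cannot see references cannot sort the observations by reference either. If references vary across DMs, the data are an average of RAM-UR-IRA choice functions with unknown weights. The following two settings are of this kind.

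- **Example 1: Replacement Purchases.** A buyer always considers the car model she owns, and is more likely to notice models that resemble it. A dealer records purchases and walk-outs as the stock changes, but does not know what visitors own.
- **Example 2: Elections.** A voter always considers the party she last supported, and this attachment affects which rivals she hears about. Returns show votes and abstentions for different ballots, but not individual histories.

Can the share of each reference, and the way each reference directs attention, be recovered from the average? With $n$ alternatives, this is a mixture of $n$ product distributions on $n$ binary variables. The standard guarantee for a given separated mixture requires $2n-1$ variables (Tahmasebi et al., 2018), so it does not apply. Results on generic mixtures do not say which populations are the exceptions.

My main result (Theorem 1) finds all the exceptions among separated populations when $n\geq5$, without requiring the rival population to be separated. They are of two kinds. In the first, attention to all but at most two alternatives is a fractional linear function of one index of the type. In the second, the types of the two populations are points on an elliptic curve, and normalized attention odds are elliptic functions evaluated at these points, or limits of such values. The second kind includes a simple example in which attention decays with distance. For separated populations, menus that omit at most five alternatives carry all the identifying information.

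Section 2 introduces the model and states the characterization. Section 3 derives the threshold of five alternatives and a rank test. Section 4 treats references that do not direct attention. Section 5 discusses earlier work. Proofs are in Appendix 1, and Appendix 2 examines two of the assumptions.

## 2 Random Attention Model with Pooled References

Let $X$ be a set of $n\geq2$ alternatives. A menu is a non-empty subset of $X$. A DM who notices nothing in the menu takes the default.

**Definition 1.** A *population* is a pair $\theta=(\pi,\gamma)$, where:

1. the shares $\pi_r$, $r\in X$, are positive and sum to one;
2. the attention parameters satisfy $\gamma_r(r)=1$ and $\gamma_r(x)\in(0,1)$ for $x\ne r$.

It is *separated* if $\gamma_r(x)\neq\gamma_s(x)$ for all $x$ and all $r\neq s$.

**Definition 2.** A stochastic choice function $p$ is a **pooled RAM-UR-IRA** if there are a strict total order $\succ$ and a population $\theta$ such that, for every menu $A$ and $x\in A$,
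$$p(x,A)=\sum_{r\in X}\pi_r\,\gamma_r(x)\prod_{y\in A:\,y\succ x}(1-\gamma_r(y)).$$

Type $r$ follows the RAM-UR-IRA with reference set $\{r\}$. As in that model, the reference is menu-independent and need not be available. The probability of the default is
$$q(A)=\sum_r\pi_r\prod_{x\in A}(1-\gamma_r(x)),\qquad q(\emptyset)=1.$$

Let $\mu(B)$ be the probability that $B$ is the consideration set at the menu $X$. Since $q(X\setminus B)=\sum_{D\subseteq B}\mu(D)$, it is revealed by
$$\mu(B)=\sum_{D\subseteq B}(-1)^{|B\setminus D|}\,q(X\setminus D).\tag{1}$$

Define the *coordinates* $(w,a)$ of a population by
$$w_r=\mu(\{r\})=\pi_r\prod_{x\neq r}(1-\gamma_r(x)),\qquad a_{rx}=\frac{1}{w_x}\cdot\frac{\gamma_r(x)}{1-\gamma_r(x)}\quad(r\neq x).$$
Matrices such as $a$ have no diagonal entries. Separation says that no column of $a$ repeats an entry. Substitution gives
$$\mu(B)=g_B(a)\prod_{x\in B}w_x,\qquad\text{where}\quad g_B(a)=\sum_{r\in B}\ \prod_{x\in B\setminus\{r\}}a_{rx}.\tag{2}$$
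I call the numbers $g_B(a)$ the *star sums* of $a$.

**Lemma 1.** *Let $\theta$ and $\theta'$ have coordinates $(w,a)$ and $(w',b)$.*

1. *$(\succ,\theta)$ and $(\succ',\theta')$ generate the same $p$ if and only if $\succ\,=\,\succ'$, $w=w'$, and $a$ and $b$ have the same star sums.*
2. *If a positive matrix $\tilde a$ has the same star sums as $a$, then $(w,\tilde a)$ are the coordinates of a population.*
3. *The map $\theta\mapsto(w/\sum_r w_r,\ a)$ is a diffeomorphism onto the product of the open simplex and the set of positive matrices.*

So pooling never hides the preference. Call two populations *equivalent* if they generate the same $p$ under some, and hence every, common preference. This is the same as generating the same $q$. A population is *identified* if it is equivalent to no other.

### 2.1 Characterization

I describe two ways for matrices to share their star sums. Recall that the Weierstrass function $\zeta$ of a lattice $\Lambda\subset\mathbb C$ has simple poles of residue one at the lattice points. It tends to $1/u$ as the lattice is dilated.

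**Definition 3.** A pair of complex matrices $(a,b)$ is *smooth elliptic* if there are a lattice $\Lambda$, constants $c_x$, and $2n$ points $P_r,Q_r$, distinct modulo $\Lambda$, such that
$$a_{rx}=f_x(P_r),\quad b_{rx}=f_x(Q_r),\quad\text{where}\quad f_x(u)=c_x+\zeta(u-P_x)-\zeta(u-Q_x).\tag{3}$$
The pair is **elliptic** if it is a limit of smooth elliptic pairs.

Here type $r$ has one location in each population, and a single function $f_x$ gives the attention paid to $x$ in both. Its poles express attention privilege: the odds that type $x$ notices $x$ are infinite.

**Definition 4.** A pair $(a,b)$ is **single-index** if there is a set $L\subseteq X$ with $|L|\geq n-2$ such that:

1. For some complex numbers $\lambda_r,\lambda'_r$ $(r\in X)$ and $c_x,\beta_x$ $(x\in L)$, with $\beta_x\ne0$ and $\lambda_x=\lambda'_x$ for $x\in L$,
$$a_{rx}=c_x+\frac{\beta_x}{\lambda_r-\lambda_x},\qquad b_{rx}=c_x+\frac{\beta_x}{\lambda'_r-\lambda_x}\qquad(x\in L,\ r\neq x),$$
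where all denominators are non-zero.
2. $g_B(a)=g_B(b)$ whenever $|B\cap L|\leq1$.

The second condition concerns only sets of two or three alternatives. For an example, let every column of $a$ except column $i$ have the displayed form. Move $\lambda_i$ slightly to obtain row $i$ of $b$, put $b_{xi}=a_{xi}+a_{ix}-b_{ix}$, and keep the other entries.

**Theorem 1.** *Let $n\geq5$. Let $\theta$ be a separated population with coordinates $(w,a)$, and let $\theta'\neq\theta$ be any population, with coordinates $(w',b)$. The following are equivalent:*

1. *$\theta$ and $\theta'$ are equivalent.*
2. *Their default probabilities agree on all menus that omit at most five alternatives.*
3. *$w=w'$, and $(a,b)$ is elliptic or single-index.*

That the two families preserve star sums follows from the residue theorem and partial fractions. The substance of the theorem is that there is nothing else. The model gives the types no locations, so the proof has to construct the curve from the equality of the data.

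**Example 3.** Let $X=\{1,\dots,n\}$ be a ladder of products, such as car models ordered by size. With $k=r-x$, put
$$a_{rx}=\frac1{2k(2k-1)},\qquad b_{rx}=\frac1{2k(2k+1)}.$$
The first few values are as follows.

| Position of $x$ relative to the reference | $-3$ | $-2$ | $-1$ | $+1$ | $+2$ | $+3$ |
|---|---|---|---|---|---|---|
| $a_{rx}$ | $1/30$ | $1/12$ | $1/2$ | $1/6$ | $1/20$ | $1/42$ |
| $b_{rx}$ | $1/42$ | $1/20$ | $1/6$ | $1/2$ | $1/12$ | $1/30$ |

This pair is elliptic: take $P_r=-2r$, $Q_r=-2r-1$, $c_x=0$, and dilate the lattice. Choose all $w_x$ equal, at the level that makes the shares sum to one. In the first population, the odds of noticing the next product down are three times the odds of noticing the next product up. In the second, the comparison is reversed. Both populations are separated. Yet they generate the same choices from every menu, for every $n$ and every common preference.

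## 3 Identification of Shares and Attention

Theorem 1 shows how rare such examples are. The matrix $a$ has $n(n-1)$ free entries, while the number of parameters in the exceptional families grows only linearly. Below, "almost every" refers to Lebesgue measure on $(\pi,\gamma)$.

**Theorem 2.**

1. *If $n\leq4$, almost every population is equivalent to a continuum of others.*
2. *If $n\geq5$, almost every population is identified. The matrices $a$ of the separated populations that are not identified lie in an algebraic set of codimension at least $(n-3)^2$.*
3. *If $n\geq5$ and each type may have its own order $\succ_r$, then for almost every population and every profile of orders, $p$ determines both the population and the profile.*

When every menu contains the reference, $\gamma_r(x)$ cannot be learned for $x$ worse than $r$, even if references are observed (Kovach and Suleymanov, 2023). Here these parameters are recovered too. The additional information comes from abstention at menus that lack a DM's reference.

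The characterization also yields a test in terms of observables. For a set $T$ of three alternatives, let $M_T$ be the matrix with entries $q(D\cup A)$, whose rows are indexed by $D\subseteq T$ and whose columns are indexed by $A\subseteq X\setminus T$.

**Theorem 3.** *Let $n\geq7$. A separated population is identified if $M_T$ has rank at least seven for two triples $T$ that share at most one alternative.*

## 4 References That Do Not Direct Attention

A natural benchmark has $\gamma_r(x)=\gamma(x)$ for all $r\neq x$. The reference is then attention-privileged but has no other effect. For $n\geq3$ such a population is not separated, but its identified set can be found directly.

**Theorem 4.** *Let $\theta$ have coordinates $(w,a)$ with $a_{rx}=c_x$ for all $r\neq x$. A population with coordinates $(w,b)$ is equivalent to $\theta$ if and only if there are a partition of $X$ and real numbers $\lambda_r$, distinct within each cell, such that*
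$$b_{rx}=\begin{cases}c_x+\dfrac1{\lambda_r-\lambda_x}&\text{if $r$ and $x$ share a cell,}\\[6pt] c_x&\text{otherwise.}\end{cases}$$

These matrices are positive when the $\lambda_r$ are far apart. So the benchmark is never identified among all populations. Whenever pooled data fit it, they also fit a population in which references do direct attention.

## 5 Literature Overview

Independent random attention is due to Manzini and Mariotti (2014). Its reference-dependent form is due to Kovach and Suleymanov (2023), who also name unobserved and variable references as a direction for research. Each type in my model is an instance of the RAM-UR-IRA of Bansal (2024), who stresses the identifying role of menus without references. The pooled choice function is a random categorization rule in the sense of Aguiar (2017), and recovering the preference and the distribution $\mu$ is standard in that setting. My results concern the further step of decomposing $\mu$.

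Kıbrıs et al. (2024) study random unobserved references that change preferences. Dardanoni et al. (2020) infer cognitive heterogeneity from aggregate choices. Kops et al. (2026) identify type shares from structural zeros, and use several choice occasions to identify type-level behavior. Here the variation is across menus, and no DM's choices are linked over time.

For mixtures of $k$ product distributions, Allman et al. (2009) give conditions for generic identification. Tahmasebi et al. (2018) show that $2k-1$ separated variables always suffice and that fewer may not. The closest mathematical work is Bocci and Chiantini (2013). Their results imply that a general mixture of $n$ products on $n$ binary variables has a unique decomposition for $n\geq6$. They also show that it has two complex decompositions for $n=5$, because of an elliptic curve. Thus the "almost every" statement in Theorem 2(2) is essentially known for $n\geq6$, as is the idea that elliptic curves can obstruct identification. Theorem 1 adds a converse for mixtures with attention-privileged references, valid at every separated population and for every $n\geq5$. It also shows that attention privilege removes the generic ambiguity at $n=5$.

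The residue identity used for sufficiency is classical, and is closely related to the identities of Kajihara and Noumi (2003). Describing pointed curves of genus one through relations among functions with two simple poles is an idea found in Lekili and Polishchuk (2019). The problem of recovering a matrix from its star sums resembles that of recovering it from its principal minors (Loewy, 1986).

## Appendix

### Appendix 1

I use four standard facts (see Griffiths and Harris, 1978; Chirka, 1989). Write $\mathbb P^1=\mathbb C\cup\{\infty\}$.

**(F1)** A smooth connected projective curve of genus one with a non-zero holomorphic form $\omega$ is isomorphic to some $(\mathbb C/\Lambda,du)$. For meromorphic $f$, the residues of $f\omega$ sum to zero, and $f$ is constant if it has no poles. Hence a function whose only poles are simple poles at $P_x$ and $Q_x$, with residue one at $P_x$, has the form (3). The functions with at most simple poles at six given points, and no others, form a space of dimension six.

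**(F2)** A general curve $\Gamma(u,v)=0$ of bidegree $(2,2)$ in $(\mathbb P^1)^2$ is smooth, connected and of genus one, with holomorphic form $du/\Gamma_v=-dv/\Gamma_u$. A general intersection of two surfaces of degree $(1,1,1)$ in $(\mathbb P^1)^3$ is also smooth, connected and of genus one (Bertini's theorem and adjunction).

**(F3)** If two equations on a smooth threefold define a curve, each point of that curve is a limit of solutions of any sequence of pairs of equations converging to the given pair.

**(F4)** A sequence of projective curves of bounded degree has a subsequence that converges in the Hausdorff metric to an algebraic set of pure dimension one (compactness of Chow varieties).

**Proof of Lemma 1**

The difference $p(x,X\setminus\{y\})-p(x,X)$ is zero if $x\succ y$, and is at least $\mu(\{x,y\})>0$ otherwise. So $p$ determines $\succ$, and it clearly determines $q$. Conversely, $p(x,A)=q(U)-q(U\cup\{x\})$, where $U=\{y\in A:y\succ x\}$. Part 1 now follows from (1) and (2).

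Positive coordinates $(w,a)$ determine
$$\gamma_r(x)=\frac{w_xa_{rx}}{1+w_xa_{rx}},\qquad \pi_r=w_r\prod_{x\neq r}(1+w_xa_{rx}).$$
These form a population exactly when $\sum_r\pi_r=\sum_Bg_B(a)\prod_{x\in B}w_x$ equals one. This sum depends on $a$ only through its star sums, which proves part 2. Along each ray of vectors $w$ it increases from zero to infinity with positive derivative, which proves part 3. ∎

**Proof of Theorem 1**

Statement 1 implies statement 2. I show that statement 3 is sufficient for statement 1 and necessary for statement 2.

*Sufficiency:*

For a smooth elliptic pair, the residues of $\prod_{x\in B}f_x$ sum to $g_B(a)-g_B(b)$, which is therefore zero. The equality passes to limits.

For a single-index pair, put $\phi_x(u)=c_x+\beta_x/(u-\lambda_x)$. Given $B$, let $D=B\cap L$ and $J=B\setminus L$. By partial fractions,
$$\prod_{x\in D}\phi_x=\kappa_0+\sum_{x\in D}\kappa_x\phi_x,\qquad \kappa_x=\prod_{y\in D\setminus\{x\}}\phi_y(\lambda_x),$$
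for a constant $\kappa_0$. Substituting in (2) gives
$$g_B(a)=\kappa_0\,g_J(a)+\sum_{x\in D}\kappa_x\,g_{J\cup\{x\}}(a).$$
The same formula holds for $b$ with the same coefficients, so $g_B(a)=g_B(b)$. In both cases Lemma 1 gives equivalence.

*Necessity:*

By (1) and (2), statement 2 gives $w=w'$ and $g_B(a)=g_B(b)$ for $|B|\leq5$. Put $d=a-b\neq0$ and $m=(a+b)/2$. The equalities for pairs and triples read
$$d_{rs}=-d_{sr},\tag{4}$$
$$d_{rs}(m_{rx}-m_{sx})+d_{sx}(m_{sr}-m_{xr})+d_{xr}(m_{xs}-m_{rs})=0.\tag{5}$$

Call $r$ and $s$ *adjacent* if $d_{rs}\neq0$. If neither is adjacent to $x$, then (5) becomes $d_{rs}(a_{rx}-a_{sx})=0$, and separation gives $d_{rs}=0$. Hence $X$ splits into at least two *classes*, and two alternatives are adjacent exactly when their classes differ. In particular, every set that meets two classes is connected.

The *rows of $r$* are $a_r=(a_{rx})_{x\neq r}$ and $b_r=(b_{rx})_{x\ne r}$. Consider multi-affine polynomials $F$ in variables $(t_x)_{x\in X}$, that is, polynomials of degree at most one in each variable. The derivative $\partial_rF$ does not involve $t_r$, so it can be evaluated at the rows of $r$. If $F$ involves at most five variables, then
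$$\sum_r\big[\partial_rF(a_r)-\partial_rF(b_r)\big]=0,\tag{6}$$
because for $F=\prod_{x\in B}t_x$ the left side is $g_B(a)-g_B(b)$.

Say that $F$ is *balanced on $T$* if it involves only the variables in $T$ and $\partial_rF(a_r)=\partial_rF(b_r)=0$ for all $r\in T$.

**Lemma 2.** *Let $F$ be balanced on $T$, where $|T|\leq3$ and $X\setminus T$ meets two classes. Then $F$ takes a single value on the rows of all alternatives outside $T$.*

**Proof.** Take distinct $x,y\notin T$. Applying (6) to $t_xF$ gives $F(a_x)=F(b_x)$. Applying it to $t_xt_yF$ then gives $d_{xy}(F(a_x)-F(a_y))=0$. The conclusion follows because $X\setminus T$ is connected. ∎

**Lemma 3.** *Let $L$ be a class with $|L|\geq3$. Then the columns in $L$ have the form in part 1 of Definition 4.*

**Proof.** Fix $y\in L$. For $x\in L\setminus\{y\}$, the polynomial $(t_x-a_{yx})(t_y-a_{xy})$ is balanced on $\{x,y\}$. By Lemma 2 it equals a constant $\kappa_x$ on the rows of all other alternatives. By separation, $\kappa_x\ne0$.

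Give the rows of $y$ the index $z=\infty$, and give every other row $\rho$ the index $z=\rho_y$. Then
$$\rho_x=a_{yx}+\frac{\kappa_x}{z-a_{xy}}$$
for every row $\rho$ other than those of $x$. So each column $x\in L$, including column $y$, is a non-constant fractional linear function of the index. Its pole is the common index of $a_x$ and $b_x$, and no other row has that index. A fractional linear change of index makes all indices finite and gives the required form. ∎

Let $L$ be a largest class. There are three cases.

**Case 1: $|L|\geq n-2$.** Since $n-2\geq3$, Lemma 3 shows that $(a,b)$ is single-index.

**Case 2: $|L|\leq n-3$, and there are exactly two classes, $L$ and $L'$.** Both have at least three elements, so Lemma 3 gives each row two indices $(u,v)$. Column $x\in L$ equals $c_x+\beta_x/(u-\lambda_x)$, and column $y\in L'$ equals $c_y+\beta_y/(v-\lambda_y)$. Write the indices of $a_x,b_x$ as $(\lambda_x,v_x),(\lambda_x,v'_x)$, and those of $a_y,b_y$ as $(u_y,\lambda_y),(u'_y,\lambda_y)$. Adjacency gives $v_x\neq v'_x$ and $u_y\neq u'_y$. Define
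$$R_x(v)=\beta_x\frac{(v-v_x)(v-v'_x)}{v_x-v'_x},\qquad R_y(u)=-\beta_y\frac{(u-u_y)(u-u'_y)}{u_y-u'_y}.$$
Then $d_{xy}=-\beta_x\beta_y/R_x(\lambda_y)$ and $d_{yx}=\beta_x\beta_y/R_y(\lambda_x)$. By (4), $R_x(\lambda_y)=R_y(\lambda_x)$.

Interpolate a polynomial $\Gamma$, of degree at most two in each variable, so that $\Gamma(\lambda_x,\cdot)=R_x$ for three elements $x\in L$. Quadratics that agree at three points coincide. Hence $\Gamma(\cdot,\lambda_y)=R_y$ for every $y\in L'$, and then $\Gamma(\lambda_x,\cdot)=R_x$ for every $x\in L$.

By (F2), choose $\Gamma^k\to\Gamma$ defining smooth curves of genus one. The roots of $R_x$ and $R_y$ are simple. So for large $k$ these curves meet the line $u=\lambda_x$ in two points $P_x,Q_x$, and the line $v=\lambda_y$ in two points $P_y,Q_y$. These points converge to the indices of the corresponding rows. The functions
$$f_x=c_x+\frac{\Gamma^k_v(P_x)}{u-\lambda_x},\qquad f_y=c_y-\frac{\Gamma^k_u(P_y)}{v-\lambda_y}$$
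have two simple poles each, with residue one at $P_x$ and $P_y$ respectively. By (F1) they have the form (3). Their numerators converge to $R_x'(v_x)=\beta_x$ and, including the sign, to $-R_y'(u_y)=\beta_y$. Thus $(a,b)$ is elliptic.

**Case 3: $|L|\leq n-3$, and there are at least three classes.** Call $T$ *admissible* if it is a non-adjacent pair, or a triangle (three pairwise adjacent alternatives) that meets $L$.

Lemma 2 applies to every admissible $T$. For a pair, $X\setminus T$ is larger than any class. For a triangle, suppose $X\setminus T$ lies in one class $L'$. If $L'=L$, then $|L|\geq n-2$. If $L'\neq L$, then $L\subseteq T$, so $|L|=1<n-3\leq|L'|$. Both are impossible.

I next construct balanced polynomials. For adjacent $x,z$, let
$$h_{xz}=(t_x-m_{zx})(t_z-m_{xz})/d_{xz}.$$
Its $x$-derivative equals $\frac12$ at $a_x$ and $-\frac12$ at $b_x$. Its $z$-derivative equals $-\frac12$ at $a_z$ and $\frac12$ at $b_z$.

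Let $z$ be adjacent to distinct $x$ and $y$. For $r\in\{x,y,z\}$, write the values of $\partial_r(t_xt_yt_z)$ at $a_r$ and $b_r$ as $\tau_r+\sigma_r/2$ and $\tau_r-\sigma_r/2$. By (6), $\sigma_x+\sigma_y+\sigma_z=0$. It follows that
$$H=(t_x-m_{yx})(t_y-m_{xy})-d_{xy}(h_{xz}-h_{yz}),$$
$$K=t_xt_yt_z-\sigma_xh_{xz}-\sigma_yh_{yz}-\tau_xt_x-\tau_yt_y-\tau_zt_z$$
are balanced on $\{x,y,z\}$. This construction uses only (4) and (5). It is continuous in the matrix entries as long as $d_{xz}d_{yz}\neq0$.

Suppose the triple is a triangle. List it in any order as $r,i,j$, and put $v_i=(t_i-m_{ri})/d_{ri}$ and $v_j=(t_j-m_{rj})/d_{rj}$. Then
$$\operatorname{span}\{\partial_rH,\ \partial_rK\}=\operatorname{span}\{v_i-v_j,\ v_iv_j-\tfrac14\}.\tag{7}$$
Indeed, $\partial_rH$ is affine and non-constant, $\partial_rK$ is $t_it_j$ plus an affine function, and both vanish at $(v_i,v_j)=\pm(\frac12,\frac12)$.

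Fix a triangle $\{1,2,3\}$ with $1\in L$. Say that $S\supseteq\{1,2,3\}$ is *realized* if there is a sequence of tori $E^k$, each with $2n$ distinct points $P_r,Q_r$ and functions $(f_y)_{y\in S}$ of the form (3), such that
$$f_y(P_r)\to a_{ry},\qquad f_y(Q_r)\to b_{ry}\qquad(y\in S,\ r\in X\setminus\{y\}).$$
I suppress $k$ on the points and functions. It remains to show that $X$ is realized. The points with $r\notin S$ can always be made distinct by arbitrarily small moves.

**Claim 1:** *The set $\{1,2,3\}$ is realized.*

**Proof.** Form $H$ and $K$ for this triangle. By Lemma 2, we may subtract constants so that both vanish at the rows of all other alternatives. Regard them as forms of degree $(1,1,1)$, and let $C\subset(\mathbb P^1)^3$ be their common zero set.

By (7), $C$ meets $\{t_r=\infty\}$ in exactly two points, both simple, whose other coordinates are those of $a_r$ and $b_r$. The union of these three boundary surfaces is an ample divisor, so it meets every surface in infinitely many points. Therefore $C$ is a curve.

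By (F2), perturb the two forms to obtain smooth curves $E^k$ of genus one. For $r\in\{1,2,3\}$, the coordinate $t_r$ has exactly two simple poles $P_r,Q_r$ on $E^k$. They converge to the boundary points just described. For the other $r$, use (F3) to choose points $P_r,Q_r\in E^k$ converging to the restrictions of $a_r,b_r$ to $\{1,2,3\}$.

Let $\varepsilon_r$ be the residue of $t_r\omega$ at $P_r$, and scale $\omega$ so that $\varepsilon_1=1$. For $r=2,3$, the residue theorem for $t_1t_r\omega$ gives
$$t_r(P_1)-t_r(Q_1)+\varepsilon_r\big(t_1(P_r)-t_1(Q_r)\big)=0.$$
Hence $\varepsilon_r\to-d_{1r}/d_{r1}=1$. By (F1), the functions $f_r=t_r/\varepsilon_r$ are as required. ∎

**Claim 2:** *If $S$ is realized and $x\notin S$, then $S\cup\{x\}$ is realized.*

**Proof.** Define $f_x$ by (3), choosing $c_x$ so that $f_x(P_1)=a_{1x}$. Let $(a^k,b^k)$ be the resulting smooth elliptic pair on $S\cup\{x\}$.

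*Step 1: the entries on $S\cup\{x\}$ converge.* By the sufficiency argument, $(a^k,b^k)$ satisfies (4) and (5). From (4), $d^k_{rx}\to d_{rx}$ for $r\in S$. From (5), $m^k_{rx}-m^k_{sx}\to m_{rx}-m_{sx}$ for adjacent $r,s\in S$. Since $S$ is connected and $a^k_{1x}=a_{1x}$, all entries of $(a^k,b^k)$ converge to those of $(a,b)$.

*Step 2: relations.* Let $\mathcal F$ consist of the following polynomials:

- $H$ and $K$ for every admissible triangle $\{x,y,z\}$ with $y,z\in S$;
- for every $y\in S$ not adjacent to $x$, the polynomial $H=(t_x-a_{yx})(t_y-a_{xy})$, formed with some $z\in S$ adjacent to both.

From each, subtract its value at $a_e$ for some $e\in S\setminus\{y,z\}$. By Lemma 2, every $F\in\mathcal F$ then vanishes at the rows of all alternatives outside $S\cup\{x\}$.

Build $F^k$ from $(a^k,b^k)$ by the general formulas for $H$ and $K$, with the same $y,z,e$. By Step 1, $F^k\to F$. Substitute the functions $f$ for the variables of $F^k$. The result has at most simple poles, and its residues vanish because $F^k$ is balanced for $(a^k,b^k)$. It is therefore constant, and it vanishes at $P_e$. Thus
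$$F^k(f)\equiv0\quad\text{on }E^k.\tag{8}$$

*Step 3: the coefficients of $t_x$.* Write $F=t_x\ell_F-N_F$, where $\ell_F$ and $N_F$ are polynomials on $\mathbb C^S$. Let $V$ be the set of neighbors of $x$ in $S$.

The edges $\{y,z\}$ of the admissible triangles above connect $V$. If $x\in L$, all edges within $V$ qualify, and $V$ contains $2$ and $3$. If $x\notin L$, all edges between $V\cap L$ and $V\setminus L$ qualify. The first of these sets contains $1$, and the second contains $2$ or $3$.

By (7), the system $\ell_F=0$ $(F\in\mathcal F)$ therefore says that the numbers $(t_y-m_{xy})/d_{xy}$, $y\in V$, have a common value with square $\frac14$, and that $t_y=a_{xy}$ for $y\in S\setminus V$. Its only solutions are $a_x|_S$ and $b_x|_S$, and its Jacobian has rank $|S|$ at both.

*Step 4: the remaining rows.* Let $\rho$ be a row of an alternative outside $S\cup\{x\}$. Let $Z\in E^k$ be its marked point, and put $\alpha=\rho|_S$. If $\ell_F(\alpha)\neq0$ for some $F$, then (8) gives
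$$f_x(Z)\to N_F(\alpha)/\ell_F(\alpha)=\rho_x,$$
as required.

Otherwise $\alpha$ is $a_x|_S$ or $b_x|_S$, and $F(\rho)=0$ gives $N_F(\alpha)=0$ for all $F$. In this case I choose $Z$ anew. The images of $E^k$ under $((f_y)_{y\in S},f_x)$ are curves of degree at most $2|S|+2$ in the Segre embedding of $(\mathbb P^1)^{|S|+1}$. By (F4), along a subsequence they converge to an algebraic set $Y$ of pure dimension one. It contains $(\alpha,\infty)$, which is the limit of the images of $P_x$ or of $Q_x$.

Put $\xi=1/t_x$. By (8), the points $(t,\xi)$ of $Y$ near $(\alpha,0)$ satisfy $\ell_F(t)=\xi N_F(t)$ for all $F$. By the rank condition in Step 3 and the equalities $N_F(\alpha)=0$, there are constants $C_1,C_2$ such that
$$\|t-\alpha\|\leq C_1\max_F|\ell_F(t)|\leq C_2\,|\xi|\,\|t-\alpha\|.$$
So $t=\alpha$ at all points of $Y$ sufficiently close to $(\alpha,\infty)$. Since $Y$ has no isolated points, it contains infinitely many points of the line $\{\alpha\}\times\mathbb P^1$, and hence the whole line. In particular, $(\alpha,\rho_x)$ is a limit of images of points of $E^k$. Take these points as $Z$.

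This change affects none of the functions indexed by $S\cup\{x\}$. Treating the finitely many rows in turn proves the claim. ∎

By Claims 1 and 2, $X$ is realized. So $(a,b)$ is elliptic, which completes the proof of Theorem 1. ∎

**Proof of Theorem 2**

*Part 1.* The star sums with $|B|\geq2$ define a polynomial map from $\mathbb R^{n(n-1)}$ to $\mathbb R^{2^n-n-1}$. For $n=2,3,4$, these dimensions are $(2,1)$, $(6,4)$ and $(12,11)$. Outside a proper algebraic subset the derivative has locally constant rank, so the level sets there are manifolds of positive dimension. Lemma 1 gives the conclusion.

*Part 2.* The addition formula
$$\zeta(u-v)=\zeta(u)-\zeta(v)+\frac{\wp'(u)+\wp'(v)}{2(\wp(u)-\wp(v))}$$
shows that smooth elliptic pairs are values of a rational map. Its arguments are two Weierstrass coefficients, $2n$ points of the curve and $n$ constants. Translating all the points leaves the pair unchanged after the constants are adjusted. So these pairs, and their limits, lie in an algebraic set of dimension at most $3n+1$.

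For a single-index pair, choose $n-2$ columns in $L$. In the matrix $a$ they depend on the $n+2(n-2)$ numbers $\lambda_r,c_x,\beta_x$. Fractional linear changes of the index remove three parameters. The other two columns have $2(n-1)$ entries. So $a$ lies in an algebraic set of dimension at most $5n-9$.

For $n\geq5$ we have $3n+1\leq5n-9=n(n-1)-(n-3)^2$. Theorem 1 gives the codimension bound. Populations that are not separated form a null set, so Lemma 1(3) shows that almost every population is identified.

*Part 3.* Default probabilities do not depend on preferences, so by part 2 they determine almost every population. Moreover,
$$p(x,\{x\})-p(x,\{x,y\})=\sum_{r:\,y\succ_rx}\pi_r\gamma_r(x)\gamma_r(y).$$
For almost every population and all $x\ne y$, distinct sets of types give distinct sums on the right. The data then reveal exactly which types prefer $y$ to $x$. ∎

**Proof of Theorem 3**

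The columns of $M_T$ lie in the span of the $n$ tensors $\bigotimes_{x\in T}(1,1-\gamma_r(x))$. An invertible linear change in factor $x$ makes that factor proportional to $(1,a_{rx})$ for $r\neq x$, and to $(0,1)$ for $r=x$. So the rank of $M_T$ is at most the rank of the functionals
$$F\mapsto F(a_r)\quad(r\notin T),\qquad F\mapsto\partial_rF(a_r)\quad(r\in T)$$
on the eight-dimensional space of multi-affine polynomials in $(t_x)_{x\in T}$.

Suppose the population is not identified, and apply Theorem 1. For a smooth elliptic pair, these functionals are values and residues of $F(f)$, which lies in a six-dimensional space by (F1). Their rank is thus at most six for every $T$, and this bound passes to limits.

For a single-index pair, one of the two triples, say $\{x,y,z\}$, has $x,y\in L$. Partial fractions give a non-zero multi-affine $F_0(t_x,t_y)$ with $F_0(\phi_x,\phi_y)\equiv0$. All the functionals vanish on $F_0$ and $t_zF_0$, so the rank is again at most six. Either case contradicts the hypothesis. ∎

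**Proof of Theorem 4**

Write $b_{rx}=c_x+e_{rx}$. Expanding the products gives
$$g_B(b)=g_B(a)+\sum_{D\subseteq B,\ |D|\geq2}g_D(e)\prod_{x\in B\setminus D}c_x.$$
By induction on $|B|$, equivalence holds exactly when $g_D(e)=0$ for all $|D|\geq2$.

*Necessity:* Pairs give $e_{rs}=-e_{sr}$, and triples then give $e_{rx}(e_{rs}+e_{sx})=e_{rs}e_{sx}$. If $e_{rs}$ and $e_{sx}$ are non-zero, it follows that $e_{rx}\neq0$ and $1/e_{rx}=1/e_{rs}+1/e_{sx}$. So the non-zero entries define a partition, and within each cell $1/e_{rx}=\lambda_r-\lambda_x$ for suitable real numbers $\lambda_r$.

*Sufficiency:* If $D$ meets two cells, every term of $g_D(e)$ vanishes. If $D$ lies in one cell, $g_D(e)$ is the sum of the residues of $\prod_{x\in D}(u-\lambda_x)^{-1}$, which is zero for $|D|\geq2$. ∎

### Appendix 2

*Separation cannot be dropped from Theorem 1.* Suppose types $r$ and $s$ pay equal attention to every alternative other than $r$ and $s$. The entries $a_{rs}$ and $a_{sr}$ then enter the star sums only through their sum, so the population is not identified. These matrices form a set of codimension $n-2$, which is less than $(n-3)^2$ for $n\geq5$. By the dimension count in the proof of Theorem 2, they do not all belong to elliptic or single-index pairs. Apart from Theorem 4, I do not classify the failures among populations that are not separated.

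*Positive shares are the difficult case.* Suppose zero shares are allowed. Assume that some alternative $x$ is nobody's reference, and that the types present pay distinct attention to $x$. Write $o_{ry}=\gamma_r(y)/(1-\gamma_r(y))$. The types present are those with $w_r>0$. For every $y$ that is nobody's reference, $o_{ry}=\mu(\{r,y\})/w_r$. For types $r$ and $s$ that are present,
$$\mu(\{r,s\})=w_ro_{rs}+w_so_{sr},\qquad \mu(\{r,s,x\})=w_ro_{rs}o_{rx}+w_so_{sr}o_{sx}.$$
Since $o_{rx}\neq o_{sx}$, this system determines $o_{rs}$ and $o_{sr}$. Finally, $\pi_r=w_r\prod_{y\neq r}(1+o_{ry})$. So in this case the shares and the attention parameters of the types present are always identified.
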